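# Error Bounds for SQP Merit Functions and Coefficient-Independent Linear Rates in Convex Polynomial Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** For programs in $n$ variables whose objective and constraints are convex polynomials of fixed degree, we bound the optimality gap by values of quadratic subproblems, with constants that do not involve the coefficients. The bounds lead to two SQP-type methods based on Gaussian averages of the data. If the constraints are linear and the optimal value is finite, the first reaches accuracy $\varepsilon$ from any feasible point after $O(n^{1/3}\log(2+n\Delta/\varepsilon))$ convex quadratic programs, where $\Delta$ is the initial gap. The second allows $m$ polynomial constraints, given a strictly feasible point and a ball constraint. After an initial phase whose length is logarithmic in the data, it halves its bound on the gap every $O(\sqrt{n+m}\,\log^{7/2}(3n))$ quadratic programs. All counts refer to exact arithmetic.

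**Mathematics Subject Classification:** 90C25, 90C55, 90C60

**Keywords:** SQP subproblem; Merit function; Error bound; Convex polynomial; Convergence

## 1 Introduction

The problem studied here is

$$(CP)\qquad f^*=\inf\{f(x):x\in S\},\qquad S=\{x\in X\mid c_i(x)\le0,\ i=1,\dots,m\},$$

where $X\subseteq\mathbb R^n$ is a polyhedron. The case $m=0$ is that of linear constraints. Write $B[v]=\langle Bv,v\rangle$. For $x\in S$ and $B\succeq0$, the SQP subproblem and its merit function are

$$(SP(x,B))\qquad \varphi(x,B)=\sup_{y\in S(x)}\Big\{\langle\nabla f(x),x-y\rangle-\tfrac12B[y-x]\Big\},$$

$$S(x)=\{y\in X\mid c_i(x)+\langle\nabla c_i(x),y-x\rangle\le0,\ i=1,\dots,m\}.$$

Two assumptions are in force throughout.

**(A1)** The functions $f,c_1,\dots,c_m$ are convex polynomials on $\mathbb R^n$ of degree at most $d$, where $d\ge2$ is even.

**(A2)** The set $S$ is nonempty and $f^*$ is finite.

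Constants in $O(\cdot)$ depend only on $d$.

For convex programs with weak sharp minima, the paper [1] proves a local bound $\alpha\operatorname{dist}(x,S^*)\le\gamma_1\varphi^{1/2}+\gamma\varphi$ on the distance to the solution set $S^*$. Its constants involve the sharpness modulus, which is rarely known, and assumed spectral bounds on $B$. Its convergence theorem assumes that $\varphi\to0$. This leaves a question: can $B$ be chosen so that the subproblem measures the error with known constants and reduces it at a known rate? We answer it for convex polynomials, with no growth condition.

- **Error bounds.** If $B$ is dominated by the Lagrangian Hessian at the multiplier of the subproblem, then $f(x)-f^*\le\frac{d(d+2)}8\varphi(x,B)$, and the constant is sharp (Theorem 4.1). For linear constraints, an averaged Hessian gives a two-sided bound (Theorem 4.2).
- **Linear constraints.** From any feasible $x_0$, an $\varepsilon$-optimal point is found with
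$$O\big(n^{1/3}\log(2+n(f(x_0)-f^*)/\varepsilon)\big)$$
convex quadratic programs (Theorem 5.1). No radius, Lipschitz constant or condition number enters, even inside the logarithm.
- **Polynomial constraints.** Given a strictly feasible point and a ball constraint,
$$O\big(\sqrt{n+m}\,\log^{7/2}(3n)\,\log((n+m)U/\varepsilon)\big)$$
quadratic programs suffice (Theorem 5.2). Here $U$ bounds the coefficients and the reciprocals of the initial slacks.

Hölder error bounds for convex polynomials are well developed [2,3], but their constants depend on the data. Slot, Steurer and Wiedmer [4] showed that convex polynomials can be minimized over polyhedra in polynomial time, by bounding the size of a minimizer and applying the ellipsoid method. The best general cutting plane bounds are of order $n$ iterations per halving of the error. The universal barrier [5] gives order $\sqrt n$ in principle, but evaluating it requires volumes of convex bodies.

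Explicit methods with fewer iterations are known for special structures, such as quadratic constraints [5] and $\ell_p$ regression [6,7]. For $\ell_p$ regression, [7] obtains the exponent $(p-2)/(3p-2)$ in $n$, which increases to $1/3$. Theorem 5.1 does not improve that exponent; it attains $1/3$ for every convex polynomial. Nesterov [8] proved linear rates for convex quartics, either with a condition number or with subproblems that retain the quartic part. We know of no earlier method for arbitrary convex polynomials that uses explicit quadratic subproblems and needs a number of them per halving that is sublinear in $n$ and independent of the data.

Several ingredients are borrowed. Inequalities like Lemma 3.2 appear in [4,8,9]. The objective (2.5) and the update (2.4) are modelled on Gaussian variational inference [10,11]. The matrices produced by (2.4) play the role of Lewis weights in [7] and of the $\ell$-position in Banach space theory [12]. Obtaining the exponent $1/3$ from Gaussian smoothing, stable Hessians and acceleration follows [13,14,15], and the outer loop of Lemma 5.1 is the contracting proximal scheme used in [16]. The new step is to show that, for convex polynomials, the Gaussian metric can be computed and maintained independently of the coefficients (Theorem 3.1) and yields accurate quadratic models (Theorem 3.2).

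We count exactly solved subproblems and do not analyze rounding. The exponents $1/3$ and $1/2$ are not claimed to be optimal.

Section 2 fixes notation and defines a second merit function. Section 3 contains the basic estimates, Section 4 the error bounds, and Section 5 the two methods.

## 2 Definitions and Symbols

All polynomials have degree at most $d$. The letter $C$ denotes a constant $\ge1$ that depends only on $d$ and may change between occurrences. Numbered constants are fixed. Put

$$\kappa=\frac{d(d+2)}8,\qquad D_p(x;v)=p(x+v)-p(x)-\langle\nabla p(x),v\rangle .$$

For convex $p$, the remainder $D_p(x;v)$ is nonnegative and convex in $v$. We write $g$ for a standard Gaussian vector and $\zeta$ for a standard Gaussian scalar.

By equivalence of norms, there is $\Gamma=\Gamma(d)\ge3$ such that every univariate polynomial $q$ satisfies

$$\max_{|t|\le2}\big(|q(t)|+|q'(t)|\big)\le\Gamma\max_{[0,1]}|q|,\qquad \max_{|t|\le1}\mathbb E|q(\zeta+t)|\le\Gamma\,\mathbb E|q(\zeta)|.\tag{2.1}$$

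Likewise, the coefficients of $q$ have modulus at most $C\max_{[0,1]}|q|$.

Gaussian averages need no sampling. For $\xi\sim N(0,\Sigma)$,

$$\mathbb Ep(x+\xi)=\sum_{j=0}^{d/2}\frac1{2^jj!}\Big(\sum_{a,b}\Sigma_{ab}\partial_a\partial_b\Big)^jp(x),\tag{2.2}$$

so the averaged polynomial is computed in $O(n^d)$ operations.

**Adapted matrices.** Let $W=\ker\mathbb E\nabla^2f(g)$, the common kernel of all Hessians of $f$. Along each direction in $W$ the slope of $f$ is constant, and $D_f(x;v)$ depends only on $v$ modulo $W$. When $m=0$ and $\ker B=W$, the problem $SP(x,B)$ has a solution, because by (A2) no recession direction of $S$ in $W$ decreases $f$.

Let $B\succeq0$ have kernel $W$, let $\delta>0$, and let $\xi\sim N(0,\frac\delta nB^{-1})$, with the inverse taken on $W^\perp$. We call $B$ *$M$-adapted to* $(x,\delta)$ if

$$\mathbb ED_f(x;\xi)\le M\delta,\qquad B[v]\le M\big(\delta+D_f(x;v)\big)\quad\text{for all }v.\tag{2.3}$$

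Such matrices will be produced by the update

$$B_+=(1-\eta)B+\eta\,\mathbb E\nabla^2f(x+\xi),\qquad\eta=\frac1{2\Gamma}.\tag{2.4}$$

**A merit function for nonlinear constraints.** For a pair $z=(x,\Sigma)$, put $p[z]=\mathbb Ep(x+\xi)$ with $\xi\sim N(0,\Sigma)$. Let $Z$ be the set of pairs with $x\in X$, $\Sigma\succ0$ and $c_i[z]<0$ for all $i$. By Jensen's inequality, $x\in S$ whenever $z\in Z$. For a convex polynomial $p$ define

$$\Psi_p(z)=p[z]-\sum_{i=1}^m\log(-c_i[z])-\tfrac12\log\det\Sigma,\qquad e_p(z)=\Psi_p(z)-\inf_Z\Psi_p,\tag{2.5}$$

with $\Psi_p=+\infty$ outside $Z$.

Fix $z\in Z$, factor $\Sigma=AA^T$, and put $s_i=-c_i[z]$. A direction is $h=(v,K)$ with $v\in\mathbb R^n$ and $K$ a symmetric matrix. It is *feasible* if $x+Av\in X$. Set

$$z\oplus h=\big(x+Av,\ A(I+K)^2A^T\big).$$

These are the mean and covariance of $x+A(g+v+Kg)$. Hence $p[z\oplus h]$ is convex in $h$, and its derivative at $0$ is

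$$p'(h)=\langle\mathbb E\nabla p(x+\xi),Av\rangle+\operatorname{tr}\big(KA^T\,\mathbb E\nabla^2p(x+\xi)\,A\big).$$

Every pair in $Z$ has the form $z\oplus h$ with $I+K\succ0$, and $\Psi_p(z\oplus h)$ is convex on such $h$. Put $a_i(h)=c_i'(h)/s_i$ and

$$\Psi_p'(h)=p'(h)+\sum_ia_i(h)-\operatorname{tr}K,\qquad\|h\|_z^2=|v|^2+|K|_F^2+\sum_ia_i(h)^2,$$

where $|\cdot|_F$ is the Frobenius norm. The second merit function is

$$\Phi_p(z)=\max_{h\text{ feasible}}\Big\{-\Psi_p'(h)-\tfrac12\|h\|_z^2\Big\}.\tag{2.6}$$

The variable $K$ is unconstrained and can be eliminated through an $m\times m$ linear system. What remains is a strictly convex quadratic program over $X$ in $n$ variables.

Finally, let $L_z(g)=(p+\sum_ic_i/s_i)(x+Ag)$ and $T_z=\mathbb E\nabla^2L_z(g)$. We call $z$ *balanced for* $p$ if $\frac14I\preceq T_z\preceq4I$.

## 3 Properties of the Merit Functions

The first lemma applies to both merit functions. Its second inequality is Theorem 3.1 of [1].

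**Lemma 3.1.** *Let $a$ be linear, $Q\succeq0$, and $H$ a convex set containing $0$. Suppose $h^*$ attains $\varphi=\max_{h\in H}\{-a(h)-\frac12Q[h]\}$. Then*

$$-a(h^*)\ge\varphi,\qquad Q[h^*]\le2\varphi,\qquad -a(h)\le\frac\varphi s+\frac s2Q[h]\quad(h\in H,\ 0<s\le1).$$

*Proof.* The first inequality is immediate. Optimality on the segment $[0,h^*]$ gives $-a(h^*)\ge Q[h^*]$, hence the second. Testing with $sh$ gives the third. ∎

**Lemma 3.2.** *Every convex polynomial satisfies $D_p(x;v)\ge\frac1{2\kappa}\nabla^2p(x)[v]$. Equality holds for some univariate $p$ with $x=0$, $v=1$ and $p''(0)=1$.*

*Proof.* We have $D_p(x;v)=\int_0^1(1-t)q(t)\,dt$, where $q(t)=\nabla^2p(x+tv)[v]$. Since $q\ge0$ on $\mathbb R$, it is a sum of squares of polynomials $r$ of degree less than $d/2$.

The Jacobi polynomials $J_j(t)=P_j^{(1,0)}(2t-1)$ are orthogonal for the weight $1-t$ on $[0,1]$. They satisfy $J_j(0)=(-1)^j$ and $\int_0^1(1-t)J_j^2\,dt=1/(2j+2)$; see [17, Chapter IV]. Expanding $r$ and using Cauchy–Schwarz,

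$$r(0)^2\le\sum_{j<d/2}(2j+2)\int_0^1(1-t)r^2\,dt=2\kappa\int_0^1(1-t)r^2\,dt.$$

Summing over the squares gives the inequality. For equality, take $p''=r^2/r(0)^2$ with $r=\sum_{j<d/2}(-1)^j(2j+2)J_j$. ∎

**Lemma 3.3.** *Let $p$ be a convex polynomial.*

*(a) $D_p(x;tv)\le C(t^2+t^d)D_p(x;v)$ for all real $t$.*

*(b) Each of $D_p(x+w;v)$, $\nabla^2p(x+w)[v]$ and $|\langle\nabla p(x+w)-\nabla p(x),v\rangle|$ is at most $C\big(D_p(x;w)+D_p(x;v)\big)$.*

*(c) If $x,y\in S$ and $f(y)\le f(x)$, then $D_f(x;y-x)\le\Gamma(f(x)-f^*)$.*

*(d) If $D_f(x;v)=0$, then $v\in W$.*

*Proof.* Write $D=D_p(x;\cdot)$.

(a) The polynomial $t\mapsto D(tv)$ has no constant or linear term, and its maximum modulus on $[0,1]$ is $D(v)$. Its coefficients are therefore bounded by $CD(v)$.

(b) By convexity and (a),

$$D(w\pm v)\le\tfrac12D(2w)+\tfrac12D(\pm2v)\le C\big(D(w)+D(v)\big).$$

The first bound follows from $D_p(x+w;v)+D_p(x+w;-v)=D(w+v)+D(w-v)-2D(w)$. The second then follows from Lemma 3.2. The third follows from $\pm\langle\nabla D(w),v\rangle\le D(w\pm v)$.

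(c) On $[0,1]$, the polynomial $q(t)=f(x+t(y-x))-f(x)$ takes values in $[f^*-f(x),0]$. Since $D_f(x;y-x)=q(1)-q'(0)\le|q'(0)|$, the claim follows from (2.1).

(d) By (a) and (b), $t^2\nabla^2f(x+w)[v]\le CD_f(x;w)$ for all $t$ and $w$. Let $t\to\infty$. ∎

**Lemma 3.4.** *Let $p$ be a convex polynomial, $T=\mathbb E\nabla^2p(g)$, and $\Pi$ an orthogonal projection.*

*(a) The function $\tau\mapsto\mathbb Ep(g+\tau\Pi g)$ is nondecreasing for $\tau\ge-1$, and its derivative at $0$ is $\operatorname{tr}(\Pi T)$. For $|\tau|\le1$,*

$$\mathbb ED_p(g;\tau\Pi g)\le\tfrac\Gamma2\tau^2\operatorname{tr}(\Pi T).$$

*(b) If $|v|\le1$, then $\mathbb ED_p(g;v)\le\Gamma\,T[v]$.*

*Proof.* (a) The polynomial $\psi(t)=\mathbb Ep((I-\Pi)g+t\Pi g)$ is convex and even, hence nondecreasing for $t\ge0$. Gaussian integration by parts gives $\psi'(1)=\operatorname{tr}(\Pi T)$. Since $\max_{[0,1]}|\psi'|=\psi'(1)$, applying (2.1) to $\psi'$ gives $\psi''\le\Gamma\psi'(1)$ on $[0,2]$. Taylor's formula at $t=1$ finishes the proof.

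(b) Condition on the component of $g$ orthogonal to $v$. The second inequality of (2.1) gives $\mathbb E\nabla^2p(g+tv)[v]\le\Gamma T[v]$ for $0\le t\le1$. Integrate against $1-t$. ∎

**Theorem 3.1.** *There is $\Lambda=\Lambda(d)$ with the following properties, where "adapted" means $\Lambda$-adapted.*

*(a) If $B$ is $M$-adapted to $(x,\delta)$ with $M\ge2$, then $O(\log M)$ updates (2.4) make it adapted.*

*(b) For any $(x,\delta)$, an adapted matrix is obtained from $O(n)$ gradients, restrictions of $f$ to lines, linear systems and updates.*

*(c) Suppose $B$ is adapted to $(x,\delta)$, $D_f(x;x'-x)\le\Gamma\delta$, and $\delta/2\le\delta'\le2\delta$. Then $O(1)$ updates make $B$ adapted to $(x',\delta')$.*

*Proof.* We work on $W^\perp$ and write $D=D_f(x;\cdot)$.

(a) Let $G=\mathbb ED(\xi)$ and $H=\mathbb E\nabla^2f(x+\xi)$. Represent $\xi=Ag$ so that

$$A^TBA=\tfrac\delta nI,\qquad T:=A^THA=\tfrac\delta n\operatorname{diag}(\tau_j).$$

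The Gaussian vector belonging to $B_+$ is $A\operatorname{diag}(b_j)g$, where $b_j=(1-\eta+\eta\tau_j)^{-1/2}$. Since $\eta\le1/6$, we have $b_j\le1+\eta$ for all $j$, and $b_j\le1-\eta$ when $\tau_j\ge4$.

Let $\Pi$ project onto the coordinates with $\tau_j\ge4$, and put $\Pi'=I-\Pi$, $u=\operatorname{tr}(\Pi T)$ and $u'=\operatorname{tr}(\Pi'T)$. Then

$$u'\le4\delta,\qquad G\le\mathbb E\langle\nabla D(\xi),\xi\rangle=u+u'.$$

The function $\mathbb ED(A\operatorname{diag}(b_j)g)$ is convex and even in each $b_j$, so it is nondecreasing in each $b_j\ge0$. Using this, convexity and Lemma 3.4(a), the new value of $G$ satisfies

$$\begin{aligned}G_+&\le\tfrac12\mathbb ED\big(A(g-2\eta\Pi g)\big)+\tfrac12\mathbb ED\big(A(g+2\eta\Pi'g)\big)\\&\le G-\tfrac\eta2u+\tfrac{3\eta}2u'\ \le\ (1-\tfrac\eta2)G+8\eta\delta .\end{aligned}$$

Thus $G\le\max\{M,16\}\delta$ at all times, and $G\le17\delta$ permanently after $O(\log M)$ updates.

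By Lemma 3.3(b), $H[v]\le C(G+D(v))$. So $B[v]\le CM(\delta+D(v))$ during these first updates, and afterwards $H[v]\le C(\delta+D(v))$. Another $O(\log M)$ updates give $B[v]\le\Lambda(\delta+D(v))$ for a suitable $\Lambda\ge17$.

(b) For $j=1,\dots,\dim W^\perp$, choose a nonzero $u_j\in W^\perp$ orthogonal to the previously defined vectors $l_1,\dots,l_{j-1}$. By Lemma 3.3(d), we can scale $u_j$ so that the largest coefficient of $t\mapsto D(tu_j)$ has modulus $\delta$. Then $\delta/C\le D(u_j)\le C\delta$. Put

$$l_j=\nabla D(u_j)/\langle\nabla D(u_j),u_j\rangle .$$

The denominator is at least $D(u_j)$. Hence Lemma 3.3(b) gives $|\langle l_j,v\rangle|\le C(1+D(v)/\delta)$.

The matrix $(\langle l_i,u_j\rangle)$ is triangular, with unit diagonal and entries bounded by $C$. So the $u_j$ form a basis, and $v=\sum_j\alpha_ju_j$ satisfies $|\alpha|\le C^n$ whenever $D(v)\le\delta$. Rescaling by Lemma 3.3(a) gives $\delta|\alpha|^2\le C^n(\delta+D(v))$ for every $v$.

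Define $B[v]=\delta|\alpha|^2$. Its Gaussian vector is $\xi=n^{-1/2}\sum_jg_ju_j$, and

$$\mathbb ED(\xi)\le\tfrac1n\sum_j\mathbb ED(\sqrt n\,g_ju_j)\le Cn^{d/2}\delta .$$

Thus $B$ is $C^n$-adapted, and (a) applies.

(c) By Lemma 3.3(a,b), $D_f(x';x-x')\le C\delta$. By Lemma 3.3(b) again, $\delta+D_f(x;v)$ and $\delta+D_f(x';v)$ agree up to a factor $C$. Replacing $\delta$ by $\delta'$ multiplies $\xi$ by at most $\sqrt2$. Hence $B$ is $C$-adapted to $(x',\delta')$, and (a) applies. ∎

The next two results concern the second merit function.

**Lemma 3.5.** *There is $C_0\ge4$ such that $e_p(z)\le1/C_0$ implies $\frac12I\preceq T_z\preceq2I$.*

*Proof.* Let $w$ be a unit eigenvector of $T_z$ with eigenvalue $\lambda$, and take $h=(0,\tau ww^T)$ with $|\tau|<1$. Put

$$\Delta_0=p[z\oplus h]-p[z],\qquad\Delta_i=(c_i[z\oplus h]-c_i[z])/s_i.$$

By Lemma 3.4(a), all these numbers have the sign of $\tau$ or vanish, and their sum satisfies $\Delta\le\lambda(\tau+\Gamma\tau^2/2)$. If $\Delta<1$, then $\Delta_0\le-\log(1-\Delta_0)$ and $\prod_{i=0}^m(1-\Delta_i)\ge1-\Delta$. Therefore

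$$\Psi_p(z\oplus h)-\Psi_p(z)\le-\log\big((1-\Delta)(1+\tau)\big).$$

If $\lambda<1/2$, take $\tau>0$. If $\lambda>2$, take $\tau<0$. In either case $(1-\Delta)(1+\tau)\ge1+|\tau|/2-C\tau^2$ for $|\tau|\le1/\Gamma$. A small $|\tau|$ depending only on $d$ then lowers $\Psi_p$ by a positive amount depending only on $d$. Choose $1/C_0$ below that amount. ∎

**Theorem 3.2.** *There is $C_1$ such that the following holds with $\chi=C_1\log(3n)$. If $z$ is balanced for $p$, $h$ is feasible and $\|h\|_z^2\le1/\chi$, then $z\oplus h\in Z$ and*

$$\chi^{-1}\|h\|_z^2\le\Psi_p(z\oplus h)-\Psi_p(z)-\Psi_p'(h)\le\chi\|h\|_z^2.\tag{3.1}$$

*Proof.* Put $\ell=\log(3n)$ and $R(v,K)=\mathbb ED_{L_z}(g;v+Kg)$. The function $R$ is convex.

We first bound $R(0,K)$. Let $k_1\ge\dots\ge k_n\ge k_{n+1}=0$ list the eigenvalues of the positive part of $K$. That part equals $\sum_j(k_j-k_{j+1})\Pi_j$ with orthogonal projections $\Pi_j$ of rank $j$. By Cauchy–Schwarz,

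$$\sum_j(k_j-k_{j+1})\sqrt j=\sum_jk_j\big(\sqrt j-\sqrt{j-1}\big)\le\sqrt\ell\,|K|_F.$$

The negative part is treated in the same way. Hence $K$ lies in the convex hull of the matrices $\pm\tau\Pi/\sqrt{\operatorname{rank}\Pi}$, where $\tau=2\sqrt\ell\,|K|_F$. If $\tau\le1$, Lemma 3.4(a) and $T_z\preceq4I$ bound $R(0,\cdot)$ by $2\Gamma\tau^2$ at each of these matrices. Thus $R(0,K)\le C\ell|K|_F^2$ whenever $4\ell|K|_F^2\le1$.

For large $C_1$, this bound and Lemma 3.4(b) give

$$R(v,K)\le\tfrac12R(2v,0)+\tfrac12R(0,2K)\le C\ell\|h\|_z^2.\tag{3.2}$$

Lemma 3.2 and $T_z\succeq\frac14I$ give

$$\frac{|v|^2}{32\kappa}\le R(v/2,0)\le\tfrac12R(v,K)+\tfrac12R(0,-K)\le R(v,K)+C\ell|K|_F^2.\tag{3.3}$$

Write $R=R(v,K)=R_0+\dots+R_m$, where $R_0\ge0$ comes from $p$ and $R_i\ge0$ from $c_i/s_i$. Then $c_i[z\oplus h]=-s_i(1-a_i-R_i)$. For large $C_1$, each of $|a_i|$, $R$ and $|K|_F$ is at most $1/4$, so $z\oplus h\in Z$.

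With $\omega(t)=t-\log(1+t)$, the middle term of (3.1) equals

$$Y=R+\sum_{i=1}^m\omega(-a_i-R_i)+\operatorname{tr}\omega(K).$$

For $|t|\le1/2$ we have $t^2/4\le\omega(t)\le t^2$. So (3.2) gives $Y\le C\ell\|h\|_z^2$. Conversely, $|K|_F^2\le4Y$ and

$$\sum_ia_i^2\le2\sum_i(a_i+R_i)^2+2R^2\le CY,$$

while (3.3) gives $|v|^2\le C\ell Y$. Enlarging $C_1$ proves (3.1). ∎

## 4 Error Bounds

Let $L(x,\lambda)=f(x)+\sum_i\lambda_ic_i(x)$. The hypothesis of the first bound can be checked once the subproblem has been solved.

**Theorem 4.1.** *Let $x\in S$, and suppose $SP(x,B)$ has a solution with multiplier $\lambda\ge0$ for the linearized constraints. If $B\preceq M\nabla_x^2L(x,\lambda)$ with $M\ge1$, then*

$$f(x)-f^*\le M\,\frac{d(d+2)}8\,\varphi(x,B).$$

*In particular, $B=\nabla^2f(x)$ always satisfies the matrix inequality with $M=1$. The constant $d(d+2)/8$ cannot be lowered.*

*Proof.* Put $b=f(x)-L(x,\lambda)\ge0$ and $r=\nabla_xL(x,\lambda)$. Since $\lambda$ is a multiplier,

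$$\varphi=\max_{x+v\in X}\{b-\langle r,v\rangle-\tfrac12B[v]\}.$$

Let $x+v\in S$ and $s=1/(M\kappa)\le1$. Lemma 3.2, applied to $L(\cdot,\lambda)$, gives

$$f(x)-f(x+v)\le f(x)-L(x+v,\lambda)\le b-\langle r,v\rangle-\tfrac s2B[v].$$

The right side is at most $s^{-1}\big(b-\langle r,sv\rangle-\frac12B[sv]\big)\le\varphi/s$.

For sharpness, let $S=\mathbb R$ and let $f$ be the extremal polynomial of Lemma 3.2, with its linear term chosen so that $f'(0)=-1/\kappa$. Then $\varphi(0,f''(0))=1/(2\kappa^2)$ and $f(0)-f(1)=1/(2\kappa)$. ∎

If the minima are weakly sharp with modulus $\alpha$, Theorem 4.1 gives $\alpha\operatorname{dist}(x,S^*)\le M\kappa\varphi(x,B)$. Unlike the bound of [1], this is global and has no square root term.

The exact Hessian admits no converse bound: for $f(x)=x^4+x$ on $\mathbb R$ we have $\varphi(0,f''(0))=+\infty$. Adapted matrices do admit one.

**Theorem 4.2.** *Let $m=0$ and $x\in S$, let $B$ be adapted to $(x,\delta)$, and put $\varphi=\varphi(x,B)$. Then*

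$$\frac{\min\{\varphi,\delta\}}{Cn}\le f(x)-f^*\le C\big(\sqrt{\delta\varphi}+\varphi\big).$$

*Proof.* For the upper bound, let $e=f(x)-f^*>0$, and choose $x+v\in S$ with $f(x+v)\le f(x)-e/2$. By (2.3) and Lemma 3.3(c), $B[v]\le C(\delta+e)$. Lemma 3.1 gives, for $0<s\le1$,

$$e/2\le-\langle\nabla f(x),v\rangle\le\varphi/s+sC(\delta+e)/2 .$$

Taking $s=e/(2C(\delta+e))$ yields $e^2\le8C\varphi(\delta+e)$, which implies the upper bound.

For the lower bound, first let $v\in W^\perp$ satisfy $nB[v]=\delta$. Then $\xi=\zeta v+\xi'$, where $\xi'$ is centered and independent of $\zeta$. Jensen's inequality gives

$$\Pr(\zeta\ge1)\,D_f(x;v)\le\mathbb ED_f(x;\zeta v)\le\mathbb ED_f(x;\xi)\le\Lambda\delta .$$

By Lemma 3.3(a), there is therefore $C_2$ such that $D_f(x;v)\le C_2nB[v]$ whenever $nB[v]\le\delta$.

Assume $\varphi>0$. Let $h$ be an optimal step of the subproblem, $\mu=\min\{\varphi,\delta\}$, and $t=\sqrt{\mu/\varphi}/(4C_2n)$. By Lemma 3.1, $nB[th]\le\delta$ and

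$$f(x)-f(x+th)\ge t\varphi-2C_2nt^2\varphi\ge\mu/(8C_2n).$$

Since $x+th\in S$, the lower bound follows. ∎

**Theorem 4.3.** *(a) If $z$ is balanced for $p$ and $\Phi_p(z)\le1/(4\chi^3)$, then $e_p(z)\le\chi\Phi_p(z)$.*

*(b) If $t>0$, $z=(x,\Sigma)$ and $e_{tf}(z)\le1/4$, then $f(x)-f^*\le2(n+m)/t$.*

*Proof.* (a) Combine (3.1) with Lemma 3.1 for $s=1/\chi$. For feasible $h$ with $\|h\|_z^2\le1/\chi$,

$$\Psi_p(z\oplus h)-\Psi_p(z)\ge-\chi\Phi_p(z)+\|h\|_z^2/(2\chi).$$

The right side is positive when $\|h\|_z^2=1/\chi$. By convexity, the left side is positive for all longer feasible $h$ with $I+K\succ0$. This covers all of $Z$.

(b) Let $y\in S$ and $h=(A^{-1}(y-x),-I)$, so that $z\oplus h=(y,0)$. By convexity, at $z\oplus\frac12h$ every slack is at least $s_i/2$ and the average of $f$ is at most $\frac12(f[z]+f(y))$. The covariance there is $\Sigma/4$. Hence

$$-\tfrac14\le\Psi_{tf}(z\oplus\tfrac12h)-\Psi_{tf}(z)\le-\tfrac t2\big(f[z]-f(y)\big)+(n+m)\log2 .$$

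Now use $f(x)\le f[z]$ and $\log2+\frac14<1$. ∎

## 5 Convergence

We begin with linear constraints. The main step halves a known bound on the gap.

**Lemma 5.1.** *Let $m=0$, $x\in S$ and $f(x)-f^*\le\delta$, and let $B$ be adapted to $(x,\delta)$. Then $O(n^{1/3})$ convex quadratic programs produce $x'\in S$ with $f(x')-f^*\le\delta/2$.*

*Proof.* Write $\|v\|^2=B[v]$.

*Smoothing.* Let $F(u)=\mathbb Ef(u+\sigma\xi)$, with $\xi$ as in (2.3) and $0<\sigma\le1$. Then $F$ is a convex polynomial and $F\ge f$. For $y\in S$ with $f(y)\le f(x)$, Lemma 3.3 and (2.3) give

$$F(y)-f(y)=\mathbb ED_f(y;\sigma\xi)\le C\sigma^2\delta,\qquad\|y-x\|^2\le C\delta .$$

Fix $\sigma=\sigma(d)$ so that the first bound is at most $\delta/8$. For the analysis only, choose $\bar x\in S$ with $f(\bar x)\le\min\{f(x),f^*+\delta/8\}$. Then

$$F(\bar x)\le f^*+\delta/4,\qquad F(x)-F(\bar x)+\tfrac12\|x-\bar x\|^2\le C_3\delta .\tag{5.1}$$

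Lemma 3.4(b) gives, for every $u$,

$$D_F(u;v)\le\Gamma\,\nabla^2F(u)[v]\quad\text{if }\|v\|^2\le\sigma^2\delta/n.\tag{5.2}$$

*The method.* Set

$$\gamma=\frac1{2n^{1/3}},\quad N=\Big\lceil\frac{\log(8C_3)}\gamma\Big\rceil,\quad\beta_k=\frac{(1-\gamma)^{k+1}}{\gamma^2},\quad\theta=\frac{\sigma^2(1-\gamma)^N\gamma\delta}8 .$$

Then

$$\gamma\delta/C\le\theta\le\gamma\delta/8,\qquad2\theta/\beta_k\le\sigma^2\delta/n\quad(k<N).\tag{5.3}$$

Start from $x_0=v_0=x$. For $k=0,\dots,N-1$, put

$$y_k=(1-\gamma)x_k+\gamma v_k,\quad S_k=(1-\gamma)x_k+\gamma S,\quad F_k(w)=F(w)+\tfrac{\beta_k}2\|w-y_k\|^2,$$

and run the following inner loop from $u=y_k$.

1. Solve the SQP subproblem for $F_k$ on the polyhedron $S_k$ at $u$, with matrix $Q=\kappa^{-1}\nabla^2F(u)+\beta_kB$. Call its value $\varphi$ and its solution $\hat u$.
2. If $\varphi>\theta$, replace $u$ by $u+t(\hat u-u)$ with $t=\sqrt{\theta/\varphi}/(4\Gamma\kappa)$, and return to step 1.
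3. Otherwise put $x_{k+1}=u$, and define $v_{k+1}\in S$ by $\hat u=(1-\gamma)x_k+\gamma v_{k+1}$.

The subproblems are solvable because $\ker Q=W$ and $F_k$ has the same slopes as $f$ along $W$. All iterates lie in $S$.

By Lemma 3.1, $Q[\hat u-u]\le2\varphi$. So (5.3) shows that (5.2) applies to the move in step 2. That move lowers $F_k$ by at least

$$t\varphi-2\Gamma\kappa t^2\varphi\ge\theta/(8\Gamma\kappa).\tag{5.4}$$

Since $F_k\ge f^*$ on $S$, each inner loop ends.

*Accuracy.* Consider the last subproblem of loop $k$. By Lemma 3.2,

$$\hat F(w)=F(u)+\langle\nabla F(u),w-u\rangle+\tfrac1{2\kappa}\nabla^2F(u)[w-u]\le F(w).$$

Let $l$ be the affine tangent of $\hat F$ at $\hat u$. Then $E_k=F-l$ is a nonnegative convex polynomial. The point $\hat u$ minimizes $\hat F+\frac{\beta_k}2\|\cdot-y_k\|^2$ on $S_k$, with value $F_k(u)-\varphi$. Its optimality condition gives

$$l(w)+\tfrac{\beta_k}2\|w-y_k\|^2\ge F_k(x_{k+1})-\theta+\tfrac{\beta_k}2\|w-\hat u\|^2\qquad(w\in S_k).\tag{5.5}$$

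Put $V_k=F(x_k)-F(\bar x)+\frac12(1-\gamma)^k\|v_k-\bar x\|^2$. Take $w=(1-\gamma)x_k+\gamma\bar x$ in (5.5). Then $w-y_k=\gamma(\bar x-v_k)$ and $w-\hat u=\gamma(\bar x-v_{k+1})$. Since $l(\bar x)\le F(\bar x)$, we obtain

$$V_{k+1}+(1-\gamma)E_k(x_k)\le(1-\gamma)V_k+\theta .\tag{5.6}$$

By (5.1), $V_N\le(1-\gamma)^NC_3\delta+\theta/\gamma\le\delta/4$. Hence $x'=x_N$ satisfies $f(x')\le F(x')\le f^*+\delta/2$.

*Number of subproblems.* We have $V_k\ge-\delta/4$ and $\gamma N=O(1)$. So (5.6) also yields

$$f^*\le F(x_k)\le f^*+C\delta,\qquad\sum_{k<N}E_k(x_k)\le C\delta .\tag{5.7}$$

Taking $w=x_{k+1}$ in (5.5) gives $E_k(x_{k+1})\le\theta$. Since $Q[\hat u-u]\le2\theta$ in step 3, (5.2) and (5.3) give $E_k(\hat u)\le D_F(u;\hat u-u)\le C\theta$. Thus $0\le E_k\le E_k(x_k)+C\theta$ on the triangle with vertices $x_k,x_{k+1},\hat u$. Moreover,

$$y_{k+1}=\hat u+(1-\gamma)(x_{k+1}-x_k)=2w_1-w_0,$$

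where $w_1=\frac12(\hat u+x_{k+1})$ and $w_0=(1-\gamma)x_k+\gamma x_{k+1}$ lie in that triangle. By (2.1), $E_k(y_{k+1})\le C(E_k(x_k)+\theta)$. As $l$ is affine and $l(\hat u)\le F_k(x_{k+1})$, it follows that

$$F(y_{k+1})\le F_k(x_{k+1})+(1-\gamma)\big(F(x_{k+1})-F(x_k)\big)+C\big(E_k(x_k)+\theta\big).$$

Sum this for $k\le N-2$, and use $F_k(y_k)=F(y_k)$, $y_0=x_0$ and (5.7). The total decrease over all inner loops is

$$\sum_{k<N}\big(F_k(y_k)-F_k(x_{k+1})\big)\le C\delta .$$

By (5.4), step 2 is executed $O(\delta/\theta)=O(n^{1/3})$ times in all. Step 3 is executed $N=O(n^{1/3})$ times. ∎

**Theorem 5.1.** *Suppose (A1) and (A2) hold and the constraints are linear. Given any $x_0\in S$ and $\varepsilon>0$, one can compute $x\in S$ with $f(x)-f^*\le\varepsilon$ by solving*

$$O\Big(n^{1/3}\log\Big(2+\frac{n(f(x_0)-f^*)}\varepsilon\Big)\Big)$$

*convex quadratic programs over homothetic copies of $S$. No bound on $f^*$ or on the size of a solution is required. The remaining work is one use of Theorem 3.1(b), and $O(n^d+n^3)$ operations per subproblem to form its objective and update the iterates.*

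*Proof.* By Theorem 4.2, there is $C_4$ such that $\varphi(x_0,B)\le\delta/C_4$ implies $f(x_0)-f^*\le\delta$ when $B$ is adapted to $(x_0,\delta)$.

Start with $\delta=\varepsilon$ and an adapted $B$ from Theorem 3.1(b). While $\varphi(x_0,B)>\delta/C_4$, double $\delta$ and readapt $B$ by Theorem 3.1(c). By the lower bound in Theorem 4.2, doubling occurs only if $\delta\le Cn(f(x_0)-f^*)$. The loop therefore ends with

$$f(x_0)-f^*\le\delta\le\max\{\varepsilon,\,Cn(f(x_0)-f^*)\}.$$

Now, while $\delta>\varepsilon$, apply Lemma 5.1, keep the better of the old and new points, and halve $\delta$. By Lemma 3.3(c) and Theorem 3.1(c), $O(1)$ updates readapt $B$ each time. The subproblem count follows, and the operation count follows from (2.2). ∎

Without constraints, each subproblem is a linear system. This gives the next statement.

**Corollary 5.1.** *Let $d\ge4$. A convex polynomial bounded below on $\mathbb R^n$ can be minimized to accuracy $\varepsilon$ from any $x_0$ with*

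$$O\big(n^{d+1}+n^{d+1/3}\log(2+n(f(x_0)-f^*)/\varepsilon)\big)$$

*arithmetic operations, comparisons and root extractions.*

We turn to nonlinear constraints. From now on put

$$\nu=n+m,\qquad\theta=\frac1{24C_0\chi^3}.$$

Call $z$ *centered for* $p$ if $e_p(z)\le1/C_0$ and $\Phi_p(z)\le\theta$. By Lemma 3.5 and Theorem 4.3(a), a centered pair has $e_p(z)\le\chi\theta$.

**Lemma 5.2.** *(a) If $e_p(z)\le6\chi\theta$, then $O(\chi^2)$ subproblems (2.6) produce a pair centered for $p$.*

*(b) If $z$ is centered for $p$ and $|\alpha|\le\sqrt{\theta/\nu}$, then $e_{(1+\alpha)p}(z)\le6\chi\theta$.*

*Proof.* (a) While $\Phi=\Phi_p(z)>\theta$, let $h$ solve (2.6) and replace $z$ by $z\oplus th$, where $t=\sqrt{\theta/\Phi}/(4\chi)$. As long as $e_p(z)\le6\chi\theta\le1/C_0$, the pair is balanced by Lemma 3.5. Lemma 3.1 gives $\|th\|_z^2\le1/\chi$. So by Theorem 3.2 the step lowers $\Psi_p$ by at least

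$$t\Phi-2\chi t^2\Phi\ge\theta/(8\chi).$$

The hypothesis thus persists, and at most $48\chi^2$ steps occur.

(b) Since $|\alpha|\le1/2$, Lemma 3.5 shows that $z$ is balanced for $(1+\alpha)p$. We have

$$\Psi'_{(1+\alpha)p}(h)=(1+\alpha)\Psi_p'(h)-\alpha\Big(\sum_ia_i(h)-\operatorname{tr}K\Big).$$

The last term has modulus at most $|\alpha|\sqrt\nu\,\|h\|_z\le\theta+\frac14\|h\|_z^2$. For feasible $h$, Lemma 3.1 with $s=1/(2+2\alpha)$ gives

$$-(1+\alpha)\Psi'_p(h)\le2(1+\alpha)^2\theta+\tfrac14\|h\|_z^2.$$

Hence $\Phi_{(1+\alpha)p}(z)\le6\theta\le1/(4\chi^3)$, and Theorem 4.3(a) applies. ∎

**Theorem 5.2.** *Suppose (A1) and (A2) hold.*

*(a) From a pair centered for $tf$, where $t>0$, a pair centered for $2tf$ is obtained with $O(\sqrt{n+m}\,\log^{7/2}(3n))$ subproblems (2.6). The bound $2(n+m)/t$ on the gap is thereby halved.*

*(b) Suppose $x_0\in X$ satisfies $c_i(x_0)<0$ for all $i$, and $c_m(x)=|x-x_0|^2-\rho^2$. Let $U\ge2$ bound the numbers $1/|c_i(x_0)|$ and the moduli of the coefficients of $f(x_0+\cdot)$ and all $c_i(x_0+\cdot)$. For $0<\varepsilon\le1$, a point $x\in S$ with $f(x)-f^*\le\varepsilon$ is obtained with*

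$$O\Big(\sqrt{n+m}\;\log^{7/2}(3n)\;\log\frac{(n+m)U}\varepsilon\Big)$$

*subproblems (2.6).*

*All iterates are feasible. If $X=\mathbb R^n$, each subproblem is a linear system.*

*Proof.* By Lemma 5.2, centering can be maintained while $p$ is doubled or halved, at a cost of $O(\chi^2\sqrt{\nu/\theta})=O(\sqrt\nu\,\chi^{7/2})$ subproblems. Together with Theorem 4.3(b), this proves (a).

For (b), take $z_0=(x_0,\sigma^2I)$ with $\sigma=(\nu U)^{-C}$. For $C$ large, (2.2) gives $s_i\ge1/(2U)$ and

$$H:=\sum_is_i^{-1}\,\mathbb E\nabla^2c_i(x_0+\sigma g)\preceq\sigma^{-2}I.$$

Let $q$ be the convex quadratic defined by

$$q(x_0)=0,\qquad\nabla q(x_0)=-\sum_is_i^{-1}\,\mathbb E\nabla c_i(x_0+\sigma g),\qquad\nabla^2q=\sigma^{-2}I-H.$$

Then $\Psi_q'=0$ at $z_0$. By convexity $z_0$ minimizes $\Psi_q$, so it is centered for $q$.

On $Z$, the ball constraint gives $|x-x_0|^2+\operatorname{tr}\Sigma<\rho^2\le U$. The coefficients of $q(x_0+\cdot)$ are bounded by $(\nu U)^C$. Hence the oscillations of $q[\cdot]$ and $f[\cdot]$ on $Z$ are at most a known number $V=(\nu U)^C$.

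Halve $q$ repeatedly until the current pair $z$ is centered for $\tau q$ with $\tau\le\theta/V$. Put $t=\theta/V$. The function $\Psi_{tf}-\Psi_{\tau q}$ has oscillation at most $2\theta$ on $Z$, so

$$e_{tf}(z)\le\chi\theta+2\theta\le6\chi\theta .$$

Center for $tf$ by Lemma 5.2(a), and then double $t$ until $t\ge2\nu/\varepsilon$. There are $O(\log(\nu U/\varepsilon))$ halvings and doublings in all, and Theorem 4.3(b) gives the stated accuracy. ∎

The ball constraint in (b) may be appended to any problem known to have an optimal solution within distance $\rho$ of $x_0$.
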